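# Optimizing Revenue with Few Inner Product Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who keeps an arbitrary list of assortments in a maximum inner product search index can serve a multinomial logit customer to within $\epsilon$ of the optimal revenue by binary search, using $\lceil\log_2(1/\epsilon)\rceil$ calls to the index. We ask whether a richer embedding of the assortments, or a better choice of queries, can save any of these calls. For $n$ items and fixed $\epsilon$, no embedding of dimension $n^{o(\log n/\log\log n)}$ that treats equally priced items alike can save even one. More precisely, the best success probability with $T$ adaptive randomized calls tends to $\min\{1,(2^T-1)/(\lceil1/\epsilon\rceil-1)\}$. The dimension bound is nearly sharp: in dimension $n^{O(\log n\log\log n)}$, a single randomized call suffices. For a single deterministic call we allow arbitrary embeddings and find a jump at $\epsilon=1/2$. Dimension $n$ suffices there, while for every smaller $\epsilon$ the optimal dimension is $2^{\Theta(\sqrt n)}$.

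## 1. Introduction

In personalized assortment planning, a seller decides which set of items to show to each arriving customer. The feasible sets often come from transaction logs or business rules, and form a long list with no useful structure. Tulabandhula, Sinha and Karra (2020) showed how to handle such lists under the multinomial logit (MNL) model. They store each assortment as a vector in a maximum inner product search (MIPS) index. One call to the index tests whether a given revenue is achievable, and their algorithm Assort-MNL runs binary search over these tests.

The calls are sequential, and they are the only steps whose cost depends on the length of the list. There are several reasons to hope that fewer would do. A call returns an entire assortment, of which binary search uses one bit. The stored vectors contain no interactions between items. Moreover, embedding-based recommenders usually aim to find the best candidate with a single search. This leads to our question: *how many MIPS calls does assortment planning need, if we are free to design both the embedding and the queries?*

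Earlier work approaches this question from two sides. Fractional programming gives upper bounds for particular methods with linear queries (Megiddo, 1979; Radzik, 1992). Information retrieval gives dimension lower bounds for approximating scores (Jayaram, 2026) and for separating relevant from irrelevant documents (Agarwal et al., 2026). Neither kind of lower bound answers it, since we need not approximate revenues, and separation at any one revenue level is possible in dimension $n$. To our knowledge, no lower bound was known for this problem.

Our contributions, summarized in Table 1, are as follows.

- We prove that binary search is optimal, down to the last call, among adaptive randomized schemes with a symmetric embedding of dimension $n^{o(\log n/\log\log n)}$. We also determine the best success probability for every smaller number of calls.
- We show that a slightly larger symmetric embedding reduces the number of calls to one.
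- We determine the dimension needed for one deterministic call, up to a constant in the exponent, with no assumption on the embedding.

| Work | Embedding | Dimension | Calls | Success probability |
|---|---|---|---|---|
| Tulabandhula et al. (2020) | linear | $2n$ | $\lceil\log_2(1/\epsilon)\rceil$ | $1$ |
| Theorem 3.1 | any symmetric | $n^{o(\log n/\log\log n)}$ | $T$ | at most $\frac{2^T-1}{\lceil1/\epsilon\rceil-1}+o(1)$ |
| Theorem 3.2 | symmetric | $n^{O(\log n\log\log n)}$ | $1$ | at least $1-\delta$ |
| Theorem 3.3 | arbitrary | $2^{\Theta(\sqrt n)}$ (optimal) | $1$ | $1$ |

*Table 1: Finding an $\epsilon$-optimal assortment in an arbitrary list, for fixed $\epsilon<1/2$ and $\delta>0$.*

Section 2 defines the model, Section 3 presents the results, and Section 4 discusses what remains open. The appendices contain further related work, the known results that we use, and the proofs.

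## 2. Preliminaries

### 2.1. Assortment Planning

There are $n$ items with prices $p_i\in[0,1]$. A customer is a vector $\mathbf v=(v_0,\dots,v_n)\in[0,1]^{n+1}$ with $v_0>0$. The expected revenue of $S\subseteq[n]$ is
$$R_{\mathbf v}(S)=\frac{A(S)}{W(S)},\qquad A(S)=\sum_{i\in S}p_iv_i,\qquad W(S)=v_0+\sum_{i\in S}v_i .$$
Given a nonempty list $\mathcal S$ of assortments, let $S^*$ maximize the revenue. An assortment $S\in\mathcal S$ is *$\epsilon$-optimal* if $R_{\mathbf v}(S)\ge R_{\mathbf v}(S^*)-\epsilon$.

Our lower bounds use only *balanced prices*: $\lfloor n/2\rfloor$ items have price 1 and the rest have price 0. The customers in these bounds have $v_0=1$ and $v_i\in\{0,1\}$.

### 2.2. Schemes Based on MIPS

**Definition 2.1.** For given prices, a *$T$-call scheme of dimension $d$* fixes an embedding $\psi:2^{[n]}\to\mathbb R^d$ that does not depend on the list or the customer. Given $\mathbf v$, it makes $T$ queries $q\in\mathbb R^d$, adaptively and possibly at random. Each query returns the first assortment in $\mathcal S$ that maximizes the *score* $q\cdot\psi(S)$. The scheme outputs one of the returned assortments. Its *success probability* is the infimum, over $\mathbf v$ and $\mathcal S$, of the probability that the output is $\epsilon$-optimal.

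Computation and numerical precision are unlimited. The restriction on the output is needed for feasibility, since the list might contain nothing else. An approximate MIPS solver may return the exact answer, so our lower bounds also apply to such solvers.

**Definition 2.2.** An embedding is *symmetric* if its space of scores $\{S\mapsto q\cdot\psi(S):q\in\mathbb R^d\}$ is closed under permutations of the items that preserve prices.

The embedding of Assort-MNL is symmetric, as its scores are the linear functions of the indicator vector $\mathbf u^S$. So is the embedding by all monomials of degree at most $D$ in $\mathbf u^S$. One may also append any statistics of the prices in $S$. Individual queries need not have any symmetry.

## 3. New Bounds for Assortment Planning

Throughout, $\epsilon,\delta\in(0,1)$, and
$$L=\lceil1/\epsilon\rceil-1,\qquad \pi(T,\epsilon)=\min\Big\{1,\frac{2^T-1}{L}\Big\}.$$
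Note that $1/L>\epsilon$, and that $\pi(T,\epsilon)=1$ exactly when $T\ge\log_2(1/\epsilon)$.

### 3.1. First Result: Binary Search Is Optimal

We begin with what binary search achieves on a budget.

**Proposition 3.1.** *For all prices, the embedding $\psi(S)=\mathbf u^S$ admits a $T$-call scheme with success probability at least $\pi(T,\epsilon)$.*

Our main theorem says that far richer embeddings do no better.

**Theorem 3.1.** *Fix $T$, $\epsilon$ and $\delta$. There is $c>0$ such that, for all large $n$ and balanced prices, every $T$-call scheme with a symmetric embedding of dimension at most $n^{c\log n/\log\log n}$ has success probability at most $\pi(T,\epsilon)+\delta$.*

To describe the hard instance, let $k=\lfloor n/4\rfloor$. Form $k$ disjoint pairs of items of price 1, followed by $k$ disjoint pairs of price 0. The customer has $v_0=1$, gives weight 1 to the first item of each pair, and gives weight 0 to all other items. For $x\in\{0,1\}^{2k}$, the assortment $S(x)$ contains the first item of pair $i$ if $x_i=1$, and the second item otherwise. These assortments all have the same size and the same multiset of prices.

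**Lemma 3.1.** *Let $n$ be large and let $1\le r\le\log n$ be an integer. If $\psi$ is symmetric and $d\le n^r$, then every score of $S(x)$ is a polynomial in $x$ of degree at most $4r$.*

For $\mathbf s=(s_1,s_2)\in\mathbb Z_{\ge0}^2$, put $|\mathbf s|=s_1+s_2$. Let $X(\mathbf s)\in\mathbb R^{2k}$ be a sum of independent random standard basis vectors, $s_1$ of them uniform among the first $k$ and $s_2$ uniform among the last $k$. A *$Z$-square* is a translate of $\{0,\dots,Z-1\}^2$ inside $\mathbb Z^2_{\ge0}$.

The key lemma says that a polynomial vanishing at the origin is rarely smaller on a large random input than on a much smaller one.

**Lemma 3.2.** *There is an absolute integer constant $C_0$ with the following property. Let $1\le D<M$ and $m=C_0^2M^{18}$. Let $Y_a=X(\mathbf s_a)$, for $0\le a\le M$, be independent, where the sizes $\mathbf s_a$ are random. Suppose that, for each $a\ge1$, the size $\mathbf s_a$ is uniform on a $Z_a$-square and $|\mathbf s_b|\le Z_a/m^2$ always holds for all $b<a$. Then every polynomial $f$ on $\mathbb R^{2k}$ of degree at most $D$ with $f(0)=0$ satisfies*
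$$\sum_{a=1}^M\mathbb P\big(|f(Y_a)|<|f(Y_0)|\big)\le D+1.$$

*Proof outline for Theorem 3.1:* We build assortments $S(x_0),\dots,S(x_L)$ with revenues close to $0,1/L,\dots,1$. Here $x_0=0$, and the random vectors $x_1,\dots,x_L$ become rapidly sparser. The list is an unknown prefix of this sequence. By the two lemmas, the first assortment to outscore $S(x_0)$ is, with high probability, not outscored by any later one. Each call therefore has only two possible answers as the prefix varies. Appendix C gives the details.

### 3.2. Second Result: One Randomized Call

The conclusion of Theorem 3.1 fails just above its dimension bound.

**Theorem 3.2.** *Let $n\ge3$. For all prices, one randomized call returns an assortment with revenue at least $(1-\epsilon)R_{\mathbf v}(S^*)$ with probability at least $1-\delta$, using the embedding by monomials of degree*
$$O\Big(\log n\cdot\log\frac{2\log n}{\epsilon\delta}\Big).$$
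*For fixed $\epsilon$ and $\delta$, this symmetric embedding has dimension $n^{O(\log n\log\log n)}$.*

We use Newton's step for a reciprocal. For *any* function $g$, the score
$$f=A\,(2g-Wg^2)=R_{\mathbf v}\cdot\big(1-(1-Wg)^2\big)\tag{1}$$
never exceeds the revenue. Hence $g$ needs to approximate $1/W$ only at the unknown assortment $S^*$, however long the list is. Algorithm 1 obtains $g$ from the representation of MNL by exponential clocks.

> **Algorithm 1.** Set $m=\lceil2/(\epsilon\delta)\rceil$ and $b=\lceil6\ln(2m(1+\log_2n)/\delta)\rceil$.
>
> 1. Draw independent exponential clocks $\tau_0,\dots,\tau_n$ with rates $v_0,\dots,v_n$, where rate 0 means $\tau_i=\infty$. Let $t_1<\dots<t_r$ be the item clocks below $t_{r+1}:=\tau_0$. Let $I_j$ contain the items with clocks $t_1,\dots,t_j$.
> 2. For each $\ell=0,\dots,\lfloor\log_2n\rfloor$, draw $b$ independent sets, each containing every item independently with probability $2^{-\ell-1}$. Call the whole collection $\mathcal H$.
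> 3. Form $\tilde\tau(S)=t_1+\sum_{j=1}^r(t_{j+1}-t_j)\prod_{H\in\mathcal H}\big(1-|S\cap I_j\cap H|\big)$.
> 4. Let $g$ be the average of $m$ independent copies of $\tilde\tau$, each obtained by steps 1–3. Make one call with the score (1), and output the answer.

### 3.3. Third Result: One Deterministic Call

For $\epsilon\ge1/2$, one deterministic call in dimension $n$ suffices: test the revenue level $1/2$. Any improvement is exponentially expensive, even without symmetry.

**Theorem 3.3.** *Fix $\epsilon<1/2$. For all prices, there is a deterministic one-call scheme of dimension $2^{O(\sqrt n)}$ that always succeeds. For balanced prices, every such scheme has dimension $2^{\Omega(\sqrt n)}$.*

*Proof outline:* A successful score must order three classes of assortments, with revenues near $0$, $1/2$ and $1$. Scores in the middle class are trapped between the other two. We make this class so common that low rank forces almost all scores to be bounded. The score can then be approximated on average by a low-degree polynomial, to which Markov's inequality for derivatives applies. The upper bound comes from a quantum communication protocol that finds the purchased item. The resulting scheme is classical.

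## 4. Concluding Remarks

For symmetric embeddings and fixed accuracy, the dimension at which binary search stops being optimal is $n^{(\log n)^{1+o(1)}}$. Our one-call embeddings are too large for practice, and serve to locate the limits of the lower bounds.

Three questions remain open. First, Theorem 3.1 assumes symmetry, which we have removed only for one deterministic call. Second, the exponents in Theorems 3.1 and 3.2 differ by a factor of order $(\log\log n)^2$. Third, we have fixed $\epsilon$ and let $n$ grow. Some restriction of this kind is necessary, because Dinkelbach's method solves instances with 0/1 data exactly in $O(\log n)$ calls (Matsui et al., 1992). We do not know how small $\epsilon$ can be, in terms of $n$, while binary search remains optimal.

# Supplementary

## Appendix A. Additional Related Work

*Fractional Programming:* The reduction of a ratio to a sequence of linear problems is classical (Dinkelbach, 1967; Megiddo, 1979). Rusmevichientong et al. (2010) used it for MNL. Our symmetry assumption is in the spirit of the one made by Yannakakis (1991) for linear programs.

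*Limits of Embeddings:* Weller et al. (2025) study which retrieval results a given dimension can express. Jayaram (2026) and Jayaram et al. (2026) bound the dimension needed to approximate multi-vector scores. Closest to Theorem 3.3 is the exponential ranking lower bound of Agarwal et al. (2026), which rests on a relevance matrix of large sign-rank. In our problem, every revenue threshold has sign-rank at most $n+1$.

*Polynomials:* The products in Algorithm 1 are the probabilistic polynomials of Beigel et al. (1991) and Tarui (1993). Meka et al. (2016) and Harsha and Srinivasan (2019) use inputs at many scales to prove degree lower bounds for such polynomials. Lemma 3.2 follows that idea, but controls the order of the values rather than their agreement with a target. Its proof uses the principle that small values force small derivatives, which Kane (2011) used for Gaussian inputs. Its analytic input is Fact B.1, whose proof Grebennikov (2026) credits to GPT-6 Pro.

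*Tools for Theorem 3.3:* The Fourier step is a form of the pattern matrix method (Sherstov, 2011; see also Razborov, 2003), and the final step follows Nisan and Szegedy (1994). Bases of maximum volume are the barycentric spanners of Awerbuch and Kleinberg (2008). The upper bound adapts the minimum-finding idea of Dürr and Høyer (1996).

## Appendix B. Known Results Used in the Proofs

**Fact B.1** (Grebennikov, 2026, Theorem 1.6). Let $h=P/Q$ on $\{0,1\}^m$, where $P$ and $Q$ are real polynomials of degree at most $D$, $Q$ has no zero on the cube, and $|h|\le1$. For uniform $z$ and an absolute constant $C$,
$$\sum_{i=1}^m\mathbb E\big(h(z)-h(z\oplus e_i)\big)^2\le CD\sqrt m .$$

**Fact B.2** (see Diaconis, 1988; Filmus, 2016). The real functions on the $k$-subsets of $[2k]$ decompose as $U_0\oplus\dots\oplus U_k$, a sum of pairwise non-isomorphic, absolutely irreducible representations of the symmetric group. Functions in $U_e$ are polynomials of degree at most $e$ in the indicator vector, and
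$$\dim U_e=\binom{2k}{e}-\binom{2k}{e-1}\ge\frac1{k+1}\binom{2k}{e}.$$

**Fact B.3** (A. Markov). A polynomial of degree at most $D$ that is bounded in absolute value by $H$ on an interval of length $K$ has derivative bounded by $2D^2H/K$ there.

**Fact B.4.** Two parties without prior entanglement can decide whether their subsets of an $n$-element set intersect, with error at most $1/3$, by exchanging $O(\sqrt n)$ qubits (Aaronson and Ambainis, 2005). The acceptance probabilities of any $c$-qubit protocol without prior entanglement form a matrix of rank $2^{O(c)}$ (see Buhrman and de Wolf, 2001).

## Appendix C. Proofs

### C.1. Optimality of Binary Search

**Proof of Proposition 3.1.** The inequality $R_{\mathbf v}(S)\ge K$ is equivalent to $\sum_{i\in S}v_i(p_i-K)\ge Kv_0$. So the query $q_i=v_i(p_i-K)$ returns an assortment of revenue at least $K$ whenever one exists.

Choose $\min\{L,2^T-1\}$ of the thresholds $\epsilon,2\epsilon,\dots,L\epsilon$ uniformly at random. Run binary search on them, and output the best assortment seen. If $R_{\mathbf v}(S^*)<\epsilon$, any output succeeds. Otherwise, the scheme succeeds whenever the largest of the $L$ thresholds not exceeding $R_{\mathbf v}(S^*)$ is chosen. This has probability $\pi(T,\epsilon)$. ∎

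**Proof of Lemma 3.1.** Restrict the scores to assortments consisting of $k$ of the $2k$ paired items of each price. By Fact B.2, the functions on these assortments decompose into the pairwise non-isomorphic irreducible representations $U_e\otimes U_{e'}$ of the product of two symmetric groups. The restricted scores form an invariant subspace, which is therefore a sum of some of these representations.

For $2r<e\le k$ and large $n$,
$$\dim U_e\ge\frac1{k+1}\Big(\frac{2k}{2r+1}\Big)^{2r+1}\ge n^{0.9(2r+1)-1}>n^r .$$
Thus only terms with $e,e'\le2r$ occur, and every restricted score has degree at most $4r$ in $\mathbf u^S$. Finally, $\mathbf u^{S(x)}$ is an affine function of $x$. ∎

To prove Lemma 3.2, we first show that a small value is stable under a small perturbation.

**Lemma C.1.** *Let $F$ be a polynomial map of degree at most $D$, where $D\ge1$, from $\mathbb R^{2k}$ to a Euclidean space. Let $Y=X(\mathbf s)$ and $B=X(\mathbf t)$ be independent, where $\mathbf s$ is uniform on a $Z$-square and $|\mathbf t|\le Z/m^2$ always, for a positive integer $m$. For $0<\gamma\le1$ and an absolute integer constant $C_0$,*
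$$\mathbb P\big(\|F(Y)\|\le2,\ \|F(Y+B)-F(Y)\|\ge\gamma\big)\le\frac{C_0D}{\gamma^2\sqrt m}.$$

*Proof.* Condition on $\mathbf t$. Take independent copies $B_1,\dots,B_m$ of $B$, a uniform $z\in\{0,1\}^m$ and a uniform $i\in[m]$. Put $Y'=Y+\sum_{l\ne i}z_lB_l$.

Given $z$ and $i$, the vector $Y'$ is independent of $B_i$ and has the law of $X(\mathbf s+w\mathbf t)$ for some $w<m$. The total variation distance between $\mathbf s$ and $\mathbf s+w\mathbf t$ is at most $w|\mathbf t|/Z\le1/m$. Up to an error of $1/m$, we may therefore replace $(Y,B)$ by $(Y',B_i)$. Let $\mathcal E$ be the resulting event.

Take an independent standard Gaussian vector $\xi$, and define
$$\phi(z)=\Big\langle\xi,F\Big(Y+\sum_lz_lB_l\Big)\Big\rangle .$$
Let $\alpha$ and $\beta$ be its values with $z_i$ set to 0 and to 1. Given $\mathcal E$, we have $|\alpha|>4$ with probability below $0.05$, and $|\alpha-\beta|<\gamma/2$ with probability below $0.39$. So with conditional probability at least $1/2$, neither happens. In that case the map $\rho(t)=(2t,\,1-t^2)/(1+t^2)$ satisfies
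$$\|\rho(\alpha)-\rho(\beta)\|=\frac{2|\alpha-\beta|}{\sqrt{(1+\alpha^2)(1+\beta^2)}}\ge\frac{2|\alpha-\beta|}{5(5+|\alpha-\beta|)}\ge\frac\gamma{30}.$$

For fixed $\xi,Y,B_1,\dots,B_m$, both coordinates of $\rho\circ\phi$ satisfy the hypotheses of Fact B.1 with degree $2D$. Hence
$$\tfrac12\,\mathbb P(\mathcal E)\,(\gamma/30)^2\le\mathbb E\|\rho(\alpha)-\rho(\beta)\|^2\le4CD/\sqrt m .\qquad∎$$

**Proof of Lemma 3.2.** Write $\Delta_bf(y)=f(y+Y_b)-f(y)$ and $\Delta_E=\prod_{b\in E}\Delta_b$.

*Step 1: small values have small differences.* Fix $\tau>0$ and put $\gamma=M^{-2}$. Define
$$F_j=\big(\Delta_Ef/\tau\big)_{E\subseteq\{0,\dots,j-1\}},\qquad 0\le j\le M .$$
This polynomial map has degree at most $D$ and depends only on $Y_0,\dots,Y_{j-1}$. Also $F_0=f/\tau$, and
$$\|F_{j+1}(y)\|^2=\|F_j(y)\|^2+\|F_j(y+Y_j)-F_j(y)\|^2.\tag{2}$$

For each $0\le j<a\le M$, condition on $Y_0,\dots,Y_{j-1}$ and apply Lemma C.1 to $F_j$, with $Y=Y_a$ and $B=Y_j$. The event in that lemma has probability at most $M^{-4}$. Call $\tau$ *regular* if none of these events occurs. Then $\tau$ fails to be regular with probability at most $M^{-2}$.

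Suppose that $\tau$ is regular and $|f(Y_a)|<\tau$. Induction using (2) gives
$$\|F_j(Y_a)\|^2\le f(Y_a)^2/\tau^2+j\gamma^2\le4\qquad(j\le a).$$
Taking $j=a$ and removing the coordinate $E=\emptyset$, we obtain
$$|\Delta_Ef(Y_a)|\le\tau M^{-3/2}\quad\text{for all nonempty }E\subseteq\{0,\dots,a-1\}.\tag{3}$$

*Step 2: $D$ small values force $f(Y_0)$ to be small.* Suppose that $\tau$ is regular and that $|f(Y_{a_e})|<\tau$ for indices $1\le a_1<\dots<a_D$. Put $a_0=0$. For $1\le e\le D+1$, let $E_e=\{a_0,\dots,a_{e-1}\}$ and $c_e=\Delta_{E_e}f(0)$.

We have $c_1=f(Y_0)$, and $c_{D+1}=0$ because $\deg f\le D$. Moreover, $\Delta_{E_e}f(Y_{a_e})=c_e+c_{e+1}$. By (3),
$$|f(Y_0)|=\Big|\sum_{e=1}^D(-1)^{e-1}\Delta_{E_e}f(Y_{a_e})\Big|\le D\tau M^{-3/2}<\tau .$$
So if $\tau$ is regular and $\tau\le|f(Y_0)|$, at most $D-1$ indices $a$ have $|f(Y_a)|<\tau$.

*Step 3: choosing the thresholds.* Let $\Theta$ consist of the quantiles of $|f(Y_0)|$ of orders $1/M,\dots,(M-1)/M$. Any interval disjoint from $\Theta$ contains $|f(Y_0)|$ with probability at most $1/M$.

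Call $a$ an *inversion* if $|f(Y_a)|<|f(Y_0)|$. Call it *separated* if $|f(Y_a)|<\tau\le|f(Y_0)|$ for some $\tau\in\Theta$. Conditioning on $Y_a$ shows that $a$ is an unseparated inversion with probability at most $1/M$.

With probability at least $1-1/M$, all positive members of $\Theta$ are regular. In that case there are at most $D-1$ separated inversions, by Step 2 applied to the largest $\tau\in\Theta$ not exceeding $|f(Y_0)|$. The expected number of inversions is therefore at most $1+(D-1)+M\cdot(1/M)=D+1$. ∎

**Proof of Theorem 3.1.** Let $r=\lceil c\log n/\log\log n\rceil$ and $D=4r$. By Lemma 3.1, each score on the assortments $S(x)$ is given by a multilinear polynomial $f$ of degree at most $D$. Subtracting a constant changes no answer, so we take $f(0)=0$.

*The instance.* Choose an integer $G>2/(1/L-\epsilon)$, and set
$$M=\lceil2TL^2(D+1)/\delta\rceil,\qquad m=C_0^2M^{18},\qquad\Lambda=(LG+2)m^2 .$$
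Let $x_0=0$. Independently for $j=1,\dots,L$, choose $a$ uniformly from $[M]$ and put $Z=\Lambda^{(L-j)M+a}$. Then choose $\mathbf s$ uniformly from the square
$$\big(jGZ,\ (L-j)GZ\big)+\{0,\dots,Z-1\}^2,$$
and let $x_j=X(\mathbf s)$. Note that $|\mathbf s|\le\Lambda Z/m^2$.

For $1\le j<j'\le L$, Lemma 3.2 applies with $Y_0=x_{j'}$, and with $Y_1,\dots,Y_M$ drawn at the $M$ possible scales of $x_j$. Thus every fixed score $f$ satisfies
$$\mathbb P\big(|f(x_j)|<|f(x_{j'})|\big)\le(D+1)/M.\tag{4}$$

Some $x_j$ has an entry above 1 with probability at most $L\Lambda^{2LM+2}/k$. The logarithm of the numerator is $O(r\log(r+1))$, with a constant depending only on $T,\epsilon,\delta$. For small enough $c$ and large $n$, this probability is at most $\delta/2$.

When all $x_j$ are 0/1 vectors, let $\mathcal S_j$ be the list $S(x_0),\dots,S(x_j)$. Write the size of $x_j$ as $\mathbf s=(jGZ+\alpha,(L-j)GZ+\beta)$. Then
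$$\Big|R_{\mathbf v}(S(x_j))-\frac jL\Big|=\frac{|(L-j)\alpha-j(1+\beta)|}{L(1+|\mathbf s|)}\le\frac1G .$$
Also $R_{\mathbf v}(S(x_0))=0$. Since $1/L-2/G>\epsilon$, the only $\epsilon$-optimal member of $\mathcal S_j$ is $S(x_j)$.

*A good event.* Fix the random choices of the scheme. Let $f_{j,t}$ be the score of its $t$-th call on $\mathcal S_j$, defined whenever $x_1,\dots,x_j$ are 0/1 vectors. The polynomial $f_{j-1,t}$ is determined by $x_1,\dots,x_{j-1}$, so we may condition on these vectors and use (4). By a union bound, with probability at least $1-\delta$, all $x_j$ are 0/1 vectors and
$$|f_{j-1,t}(x_j)|\ge|f_{j-1,t}(x_{j'})|\quad\text{for all }1\le j<j'\le L\text{ and }t\le T.\tag{5}$$
Assume this event.

*Each call has at most two answers.* Fix a sequence of $t-1$ answers. Let $J\subseteq\{0,\dots,L\}$ be the set of $j$ for which the run on $\mathcal S_j$ begins with this sequence.

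The set $J$ is an interval. Indeed, if a query has the same answer on $\mathcal S_j$ and $\mathcal S_{j''}$, it has that answer on every list between them. Apply this to the first $t-1$ calls in turn.

For all $j\in J$, the $t$-th call uses the same score $f$. If its answer changes from $\mathcal S_{j-1}$ to $\mathcal S_j$, then $f(x_j)>f(x_i)$ for every $i<j$. Two changes inside $J$, at $j<j'$, would give
$$0=f(x_0)<f(x_j)<f(x_{j'}).$$
As $j-1\in J$, we have $f=f_{j-1,t}$, and this contradicts (5). So the $t$-th call has at most two answers over $J$.

*Counting.* The lists $\mathcal S_0,\dots,\mathcal S_L$ thus produce at most $2^T$ sequences of answers. If the scheme succeeds on $\mathcal S_j$, the largest index in its sequence is $j$. The largest index for $\mathcal S_0$ is 0. Hence the scheme succeeds on at most $2^T-1$ of $\mathcal S_1,\dots,\mathcal S_L$.

Present the list $\mathcal S_j$ for a uniform $j\in[L]$, or any fixed list if some $x_j$ is not a 0/1 vector. The scheme succeeds with probability at most $\pi(T,\epsilon)+\delta$. This distribution does not depend on the scheme's random choices. Averaging over them shows that the same bound holds for some fixed list. ∎

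### C.2. One Randomized Call

**Proof of Theorem 3.2.** The polynomial $g$ has degree at most $b(1+\log_2n)$ in $\mathbf u^S$. The score (1) has degree at most $2\deg g+2$, as required.

Consider one copy of steps 1–3. The variable $\tau(S)=\min_{i\in S\cup\{0\}}\tau_i$ is exponential with rate $W(S)$, and
$$\tau(S)=t_1+\sum_{j=1}^r(t_{j+1}-t_j)\,\mathbf 1\{S\cap I_j=\emptyset\}.$$
The product in step 3 equals 1 when $S\cap I_j$ is empty. So $\tilde\tau(S^*)=\tau(S^*)$ provided that every nonempty $S^*\cap I_j$ meets some $H\in\mathcal H$ in exactly one item.

Order $S^*\cap I_r$ by the clocks, and take $\ell$ with $2^\ell\le|S^*\cap I_r|$. Call a set drawn at level $\ell$ *isolating* if it contains exactly one of the first $2^\ell$ items in this order, and no other item in positions below $2^{\ell+1}$. This has probability at least
$$2^\ell\cdot2^{-\ell-1}\big(1-2^{-\ell-1}\big)^{2^{\ell+1}-2}\ge\frac1{2e}>\frac16 .$$
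One isolating set handles every $j$ with $2^\ell\le|S^*\cap I_j|<2^{\ell+1}$. Hence all $m$ copies are exact at $S^*$, except with probability at most $m(1+\log_2n)e^{-b/6}\le\delta/2$.

The average of the $m$ copies of $W(S^*)\tau(S^*)$ has mean 1 and variance $1/m$. Its squared distance from 1 exceeds $\epsilon$ with probability at most $1/(m\epsilon)\le\delta/2$. Outside these two events, (1) shows that the returned assortment $\hat S$ satisfies
$$R_{\mathbf v}(\hat S)\ge f(\hat S)\ge f(S^*)\ge(1-\epsilon)R_{\mathbf v}(S^*).\qquad∎$$

### C.3. One Deterministic Call

**Proof of the lower bound in Theorem 3.3.** Now let $k=\lfloor n/8\rfloor$ be large. We may assume $d\le2^{\sqrt k}$. Fix an integer $r\ge1$ with $1/r<1/2-\epsilon$.

Form $k$ disjoint groups of four items at each price. A customer $x$ has $v_0=1$, gives weight 1 to two items in each group, and gives weight 0 to all other items. An assortment $y$ contains one item from each group. Let $z(x,y)\in\{0,1\}^{2k}$ record the weights of the items of $y$. If $z$ has $a$ ones in the groups of price 1 and $b$ ones in the others, the revenue is $a/(1+a+b)$.

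Choose $x$ and $y$ uniformly and independently. Then $z$ is uniform. Conditioned on any value of $z$, each of $x$ and $y$ is still uniform.

*Step 1: three classes.* Call $(x,y)$ *low* if $(a,b)=(0,0)$, *high* if $(a,b)=(2r+1,0)$, and *middle* if its revenue is within $1/(2r)$ of $1/2$. By Hoeffding's inequality, a pair is middle with probability $1-e^{-\Omega(k)}$.

Revenues in consecutive classes differ by more than $\epsilon$. Consider lists of two assortments, with the worse one first. They show that, for each $x$, low scores lie strictly below middle scores, which lie strictly below high scores. After an increasing affine change for each $x$, the score $F(x,y)$ therefore satisfies
$$F\le-1\text{ on low pairs},\qquad|F|\le1\text{ on middle pairs},\qquad F\ge1\text{ on high pairs}.$$
For each $x$, it is a linear function of $\psi'(y)=(\psi(y),1)$.

*Step 2: a bounded factorization.* Sample $N=100(d+1)$ independent uniform assortments $y_1,\dots,y_N$. Call $x$ *good* if all pairs $(x,y_l)$ are middle. Call $y$ *good* if $\psi'(y)=\sum_l\beta_l(y)\psi'(y_l)$ for some coefficients $\beta_l(y)\in[-1,1]$.

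A random $x$ is bad with probability at most $Ne^{-\Omega(k)}\le0.01$. Among any $N+1$ vectors in $\mathbb R^{d+1}$, choose a basis of their span with maximum volume. By Cramer's rule, it represents all the others with coefficients in $[-1,1]$. By exchangeability, a random $y$ is thus bad with probability at most $(d+1)/(N+1)\le0.01$. Fix a sample for which the two probabilities sum to at most $0.02$.

Put $\alpha_l(x)=F(x,y_l)$ for good $x$. Set $\alpha_l(x)=0$ for bad $x$ and $\beta_l(y)=0$ for bad $y$. Then $|\alpha_l|,|\beta_l|\le1$, and $\tilde F=\sum_l\alpha_l(x)\beta_l(y)$ equals $F$ if both arguments are good and 0 otherwise. Consequently $h(z)=\mathbb E[\tilde F\mid z]$ satisfies
$$h\le-0.98\ \text{(low)},\qquad|h|\le1\ \text{(middle)},\qquad h\ge0.98\ \text{(high)}.\tag{6}$$

*Step 3: polynomial approximation.* For one group, $\chi_i=2z_i-1$ is a $6\times4$ sign matrix with zero row and column sums. Distinct columns have correlation $-1/3$. The averaging operator with this kernel therefore has norm $3^{-1/2}$ under the uniform measures.

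For a set $J$ of groups, let $\alpha_{l,J}$ be the orthogonal component of $\alpha_l$ that depends only on the groups in $J$ and has mean zero in each of them. Define $\beta_{l,J}$ likewise. Taking tensor products of the operators gives
$$|\hat h(J)|=\Big|\mathbb E\Big[\tilde F\prod_{i\in J}\chi_i\Big]\Big|\le3^{-|J|/2}\sum_l\|\alpha_{l,J}\|_2\|\beta_{l,J}\|_2 .$$
By Cauchy–Schwarz, $\sum_{|J|>D}|\hat h(J)|\le N3^{-D/2}$. Set
$$K=\Big\lfloor\frac k{2r+1}\Big\rfloor,\qquad D=\Big\lfloor\sqrt{\frac K{8(r+1)}}\Big\rfloor,$$
and suppose that $N3^{-D/2}\le0.1$.

Truncate the Fourier expansion of $h$ at degree $D$, and average over all $z$ with given counts $(a,b)$. A monomial with $e$ and $e'$ variables in the two halves averages to $\binom ae\binom b{e'}/\big(\binom ke\binom k{e'}\big)$. So the result is a polynomial $P(a,b)$ of degree at most $D$, which satisfies (6) up to an error of $0.1$.

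*Step 4: a contradiction.* Let
$$Q(i,j)=P\big((r+1)i+rj,\ ri+(r+1)j\big).$$
For $i,j\in[K]$ these counts are at most $k$. They are middle, since the revenue differs from $1/2$ by $|i-j-1|/(2+2(2r+1)(i+j))\le1/(2r)$. Thus $|Q|\le1.1$ on $[K]^2$, whereas
$$Q(0,0)\le-0.88,\qquad Q(r+1,-r)=P(2r+1,0)\ge0.88 .$$

Let $H$ be the maximum of $|Q|$ on $[-r,K]^2$. By Fact B.3, moving each coordinate by at most $r+1$ within this square changes $Q$ by at most $4(r+1)D^2H/K\le H/2$. Every point of the square is within such a move of $[K]^2$. Hence $H\le1.1+H/2$, so $H\le2.2$. But then $Q(r+1,-r)-Q(0,0)\le1.1$, a contradiction.

It follows that $100(d+1)>0.1\cdot3^{D/2}$, and so $d=2^{\Omega(\sqrt n)}$. ∎

**Proof of the upper bound in Theorem 3.3.** Suppose that Alice holds an ordering $\sigma$ of $\{0,\dots,n\}$ and Bob holds $S$. We give a protocol that finds the first element of $S\cup\{0\}$ in this ordering. Put $\eta=\epsilon/6$.

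*Searching.* Inside a commonly known set $U$, the parties can find a common element of two sets, or report that there is none, with error $\zeta$ and $O(\sqrt{|U|}\log(2/\zeta))$ qubits. To do so, they repeatedly halve $U$ and use Fact B.4, amplified to error $\zeta2^{-i-1}$ at step $i\ge0$. Step $i$ costs $O\big(\sqrt{|U|2^{-i}}\,(i+\log(2/\zeta))\big)$ qubits, and these costs sum as claimed.

*Finding the first element.* Using shared randomness, choose $[n]=U_0\supset U_1\supset\dots\supset\emptyset$, where $U_{\ell+1}$ is a uniform subset of $U_\ell$ of size $\lfloor|U_\ell|/2\rfloor$. Start with candidate 0, and process the sets from smallest to largest. At level $\ell$, repeat the following $w_\ell=\lceil\log_{3/2}(2^{\ell+1}/\eta)\rceil$ times. Search $U_\ell$, with error $\eta2^{-\ell-1}/w_\ell$, for an item of $S$ that precedes the candidate. If one is found, make it the candidate.

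Suppose that no search errs, and that level $\ell$ starts with the first element of $(S\cap U_{\ell+1})\cup\{0\}$. It ends with the first element of $(S\cap U_\ell)\cup\{0\}$, unless more than $w_\ell$ items of $S\cap U_\ell$ precede the initial candidate. That requires $|U_\ell|\ge2$, and that the first $w_\ell$ items of $S\cap U_\ell$ all lie outside $U_{\ell+1}$. Its probability is at most $(2/3)^{w_\ell}\le\eta2^{-\ell-1}$.

The total error is therefore at most $2\eta$, and the communication is
$$\sum_\ell O\Big(\sqrt{n2^{-\ell}}\,\big(\ell+\log(1/\eta)\big)^2\Big)=O(\sqrt n).$$

We remove the shared randomness as in Newman (1991). There are $2^{O(n\log n)}$ inputs. By Hoeffding's inequality, some fixed collection of $O(\eta^{-2}n\log n)$ chains gives average error at most $3\eta=\epsilon/2$ on every input. Alice picks one at random and sends its index.

*The embedding.* Let Alice accept with probability equal to the price of the final candidate, where $p_0=0$. By Fact B.4, the acceptance probability can be written as $\phi(\sigma)\cdot\psi(S)$ in dimension $2^{O(\sqrt n)}$. It is within $\epsilon/2$ of the price of the first element of $S\cup\{0\}$.

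For a customer $\mathbf v$, let $\sigma$ be the order of independent exponential clocks with rates $v_i$, with items of weight zero placed last. The expected price of the first element of $S\cup\{0\}$ is then $R_{\mathbf v}(S)$. So the deterministic query $q=\mathbb E\,\phi(\sigma)$ satisfies $|q\cdot\psi(S)-R_{\mathbf v}(S)|\le\epsilon/2$ for every $S$. Any maximizer of this score is $\epsilon$-optimal. ∎
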